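# Minimax Rates of Sparse Linear Discriminant Analysis for a Given Elliptical Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the excess risk of sparse linear discriminant analysis can be for elliptical classes with a given decreasing generator $g$. There are $n$ observations per class, the dimension $p$ is large, and the discriminant direction is $s$-sparse. The scatter eigenvalues and the Mahalanobis distance are bounded above and below, and a fixed fraction of the mass lies at radii of order $\sqrt p$.

For $n\le p^2$, the minimax rate is $\min\{1,s\log(ep/s)/n\}$ for every such generator, even a known and discontinuous one. For $n>p^2$, we prove a lower bound of order $s\log(ep/s)\,t_n^2/p^2$, where $t_n$ is the Hellinger modulus of $g$ under dilations at level $p^2/n$. This bound is attained when $g$ is known, its Fisher information away from radii of order $\sqrt p$ is bounded, and $\log n\le p^2$. The rates range from $s\log(ep/s)/n$ for normal and Cauchy data to $s\log(ep/s)\,p^2/n^2$ for uniform data. The rules that attain them are not computationally efficient.

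## 1 Introduction

Classification with many features is common in genomics, imaging and finance. Linear discriminant analysis (LDA) is a standard tool, but its plug-in version can be no better than guessing when features outnumber observations (Bickel and Levina, 2004).

Direct methods avoid this failure by assuming only that the discriminant direction is sparse (Cai and Liu, 2011; Mai et al., 2012). For Gaussian classes at a fixed distance, Cai and Zhang (2019) showed that the minimax excess risk has order $s\log p/n$ when $\log p\asymp\log(p/s)$.

Fisher's rule is also Bayes optimal for equally likely elliptical classes with a decreasing generator (Fang and Anderson, 1990). For this model, Zhuang and Feng (2025) proposed a direct method based on spatial signs, called SSLDA; see also the monograph of Feng (2026). Their Theorem 3.2 bounds the relative excess risk by a multiple of $s\Delta_p\sqrt{\log p/n}$ when $n=o(p\log p)$, where $\Delta_p$ is the squared Mahalanobis distance. They give no lower bound.

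The Gaussian lower bound does not settle how far their result can be improved, because it concerns one generator. A decreasing generator may have jumps, and the radii that spatial signs discard are then very informative. In fixed dimension, regular generators give root-$n$ estimation (Hallin et al., 2006), while singular densities give faster rates (Ibragimov and Has'minskii, 1981). Such rates are described by the Hellinger modulus at level $1/n$ (Le Cam, 1973; Donoho and Liu, 1991). Compton and Valiant (2025) attain this benchmark, up to logarithms, for the location of any known unimodal density on the line.

We determine the rate generator by generator in high dimensions. The results assume large $p$, scatter eigenvalues and $\Delta_p$ bounded above and below, and the scale condition (C1) of Section 3.

- We prove a lower bound for each decreasing generator and each sample size. It covers all classifiers, including nonlinear ones that know the generator.
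- For $n\le p^2$, a single rule that does not know the generator attains the bound. In this range no generator is easier than the Gaussian one, up to constants.
- For $p^2<n\le e^{p^2}$, a rule that knows the generator attains the bound under the additional condition (C2). The rate depends on the modulus at level $p^2/n$, rather than $1/n$.
- For $n>p^2$, the largest possible gain over the Gaussian rate has order $n/p^2$. The uniform law on an ellipsoid achieves it for $n\le e^{p^2}$.

The lower bound rests on the fact that a sparse direction leaves about $p^2/2$ scatter parameters free. We show that posterior uncertainty about them smooths the generator.

Several ingredients have precedents. The scale $n\asymp p^2$ appears in ellipsoid fitting (Bandeira et al., 2023). Estimation error acts as extra noise in the leave-one-out analysis of El Karoui et al. (2013), and Gupta et al. (2022) use smoothed Fisher information for location. We borrow Fourier averaging from projection theorems (Peres and Schlag, 2000) and the log-Sobolev bound on mutual information from Aras et al. (2019). The last step of the lower bound adapts the Fano reduction of Azizyan et al. (2013) and Cai and Zhang (2019).

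Section 2 describes the rules, Section 3 states the theorems, Section 4 gives examples, and Section 5 discusses limitations. Proofs of the theorems are in the supplement.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|A|$ for the determinant. The number of nonzero entries of $x$ is $\|x\|_0$, and $\|x\|_*$ is the Euclidean norm of its $\min(2s,p)$ largest entries in absolute value. For densities, $h^2(f_1,f_2)=\int(\sqrt{f_1}-\sqrt{f_2})^2$. Throughout, $L=s\log(ep/s)$, $Z$ is standard normal, and $U$ is uniform on the unit sphere. We fix $K\ge2$. Positive constants $c,C,C_1,p_0$, and those implicit in $\asymp$, depend only on $K$.

## 2 Classification Method

Let $f(x)=g(\|x\|^2)$ be a density on $\mathbb R^p$, let $\xi\sim f$, and put
$$f_{\mu,\Omega}(x)=|\Omega|^{1/2}g\big((x-\mu)^\top\Omega(x-\mu)\big),\qquad \Omega=\Lambda^{-1}.$$
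Since $g$ is fixed, $\Lambda$ carries the scale and its trace is not normalized. We observe $n$ independent points from each of $f_{\mu_1,\Omega}$ and $f_{\mu_2,\Omega}$. A new point comes from either class with probability $1/2$. Write $\delta=\mu_1-\mu_2$, $\gamma^*=\Omega\delta$ and $\Delta_p=\delta^\top\Omega\delta$.

Given pilot estimates $(\hat\mu_1,\hat\mu_2,\hat\Lambda)$, compute
$$\hat\gamma\in\arg\min\Big\{\tfrac12\gamma^\top\hat\Lambda\gamma-\gamma^\top(\hat\mu_1-\hat\mu_2):\ \|\gamma\|_0\le s\Big\}.\tag{1}$$
Assign $x$ to class 1 when $\{x-(\hat\mu_1+\hat\mu_2)/2\}^\top\hat\gamma\ge0$.

A *minimum distance fit* over a class of sets minimizes, to within $1/n$, the largest difference between fitted and empirical probabilities. Candidates are taken from a countable $L^1$-dense subfamily.

**Pilot A (unknown generator).** Fit two elliptical densities with a common scatter matrix and a common, arbitrary generator. Use minimum distance over both samples and all halfspaces with a $3s$-sparse normal vector. Chen et al. (2018) use sparse directions in a similar way.

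The second pilot uses the dilation modulus
$$\phi^2(\tau)=\int\Big(\sqrt{f(e^{-\tau/p}x)}-\sqrt{f(x)}\Big)^2dx .$$
Let $t_n>0$ solve $\phi^2(t_n)=\min(1,p^2/n)$. By Lemma A.1 the solution exists and is unique.

**Pilot B (known generator).** Apply the following to each sample, and take $\hat\Lambda$ from the first. Use $p+1$ observations as an affine frame, express the others in that frame, and split them into three nearly equal parts. Tournaments are defined in Lemma A.5, and $\eta_1$ is a small constant.

*Step 1.* On the first part, fit $f_{\mu,\Omega}$ by minimum distance over quadrics, that is, sets where a polynomial of degree at most two is positive. Change coordinates so that the fit is $(0,I)$.

*Step 2.* Consider the densities $f_{m,e^{2\tau/p}V}$ with
$$\|m\|\le\eta_1,\qquad |V|=1,\qquad \|V-I\|_F\le\eta_1,\qquad |\tau|\le\eta_1p.\tag{2}$$
Restrict $(m,V)$ to a maximal $t_n$-separated set for the norm $\|m\|+\|V\|_F$, and $\tau$ to a grid of mesh $t_n$. Run a tournament on the second part. Let $\hat\Omega=\hat\Lambda^{-1}$ be the winning matrix.

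*Step 3.* Split the third part into $p$ equal groups. In each group, set aside one point $X_0$, draw a random sign $\sigma$, and replace the other points by $\sigma(X_i-X_0)$. On half of them, obtain a center $\check\mu$ by minimum distance over halfspaces. On the other half, run a tournament among the $f_{m,\hat\Omega}$, with $m$ in a maximal $t_n$-separated subset of $\{\|m-\check\mu\|\le\eta_1\}$. If $T$ is the winning center, record $X_0+\sigma T$.

Finally, let $\hat\mu$ be the average of the $p$ records, and return to the original coordinates.

## 3 Theoretical Results

Let $\Theta_s$ consist of all $(\mu_1,\mu_2,\Lambda)$ such that $\|\gamma^*\|_0\le s$ and both $\Delta_p$ and the eigenvalues of $\Lambda$ lie in $[K^{-1},K]$. Let $R$ be the Bayes risk and $R_n$ the error probability of a classifier given the training data. Define
$$M_n(g)=\inf\ \sup_{\Theta_s}\ \mathbb E(R_n-R).$$
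The infimum is over all classifiers, which may be randomized and may depend on $g$ and $s$.

Let $\mathcal W=\{x:K^{-1}\le\|x\|/\sqrt p\le K\}$. We use two conditions.

- **(C1)** The generator $g$ is non-increasing and $\mathbb P(\xi\in\mathcal W)\ge1/K$.
- **(C2)** Outside $\mathcal W$, the function $\sqrt f$ is weakly differentiable, and $\int_{\mathcal W^c}(1+\|x\|^2/p)\,\|\nabla\sqrt f\|^2dx\le Kp$.

Condition (C1) fixes the scale and requires no moments. Condition (C2) allows arbitrary jumps and cusps inside $\mathcal W$. The generator may depend on $n$ and $p$. The rate is
$$r_n(g)=\begin{cases}\min(1,L/n),& n\le p^2,\\ L\,t_n^2/p^2,& n>p^2.\end{cases}$$

**Theorem 3.1.** *Suppose (C1) holds, $p\ge p_0$ and $2\le s\le p$. Then $M_n(g)\ge c\,r_n(g)$ for every $n\ge1$.*

**Theorem 3.2.** *Suppose (C1) holds, $p\ge p_0$ and $2\le s\le p$.*

*(a) Rule (1) with Pilot A satisfies $\sup_{\Theta_s}\mathbb E(R_n-R)\le CL/n$.*

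*(b) If (C2) holds and $C_1p^2\le n\le e^{p^2}$, rule (1) with Pilot B satisfies $\sup_{\Theta_s}\mathbb E(R_n-R)\le CLt_n^2/p^2$.*

*Consequently, $M_n(g)\asymp r_n(g)$ for $n\le p^2$, and for all $n\le e^{p^2}$ if (C2) also holds.*

Lemma A.1 gives $t_n\ge p^2/(2n)$ for $n>p^2$. This yields bounds that do not involve the generator.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for all $n>p^2$,*
$$c\,\frac{Lp^2}{n^2}\le M_n(g)\le C\,\frac Ln .$$

By Lemma A.2, $R\asymp1$ on $\Theta_s$. The same rates therefore hold for $R_n/R-1$, the criterion of Zhuang and Feng (2025). In their range $n=o(p\log p)$, the order $s\sqrt{\log p/n}$ can thus be lowered to $\min(1,L/n)$ by a different rule, and no generator satisfying (C1) allows more.

## 4 Examples

Here $p^2<n\le e^{p^2}$, and $K$ is large enough for the family considered. Constants may depend on the family.

**Normal scale mixtures.** Let $\xi=\sigma Z$, where $\sigma$ is independent of $Z$ and has a fixed law with $\mathbb E\sigma^{-2}<\infty$. This covers the four laws simulated by Zhuang and Feng (2025). Convexity of $\|\nabla f\|^2/f$ in $f$ gives
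$$\int\|\nabla\sqrt f\|^2\le \frac p4\,\mathbb E\sigma^{-2},\qquad \int\|x\|^2\|\nabla\sqrt f\|^2\le\frac{p(p+2)}4 .$$
So (C1) and (C2) hold. Inequality (A.3) with $r_0=0$ and Lemma A.1 give $\phi^2(t)\asymp t^2$ for small $t$.

**Pearson type II laws.** Let $g(q)\propto(1-q/p)^\alpha\mathbf 1\{q<p\}$ with $\alpha\ge0$ fixed. Condition (C1) holds because $\|\xi\|^2/p$ is Beta$(p/2,\alpha+1)$. Condition (C2) holds because $\|\nabla\log f\|\le2\alpha/\sqrt p$ for $\|x\|<\sqrt p/2$.

Put $a(y)=\{p(1-e^{-2y/p})/2\}^{\alpha/2}$ for $y>0$, and $a(y)=0$ otherwise. The substitution $\|x\|=\sqrt p\,e^{-y/p}$ gives
$$\phi^2(-t)\asymp\int_0^\infty\{a(y)-a(y-t)\}^2e^{-y}dy .$$
For small $t$, the range $y<2t$ contributes order $t^{1+\alpha}$. The range $2t\le y\le1$ contributes order $\alpha^2t^2\int_{2t}^1y^{\alpha-2}dy$, and the rest is $O(t^2)$. Theorem 3.2 now gives the following rates.

| Generator | $\phi^2(t)$ for small $t$ | $M_n(g)$ |
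|---|---|---|
| Normal, $t$, Cauchy | $t^2$ | $L/n$ |
| Pearson II, $\alpha>1$ | $t^2$ | $L/n$ |
| Pearson II, $\alpha=1$ | $t^2\log(1/t)$ | $L/\{n\log(en/p^2)\}$ |
| Pearson II, $0<\alpha<1$ | $t^{1+\alpha}$ | $(L/n)(p^2/n)^{(1-\alpha)/(1+\alpha)}$ |
| Uniform ($\alpha=0$) | $t$ | $Lp^2/n^2$ |

Both ends of Corollary 3.1 are therefore attained.

## 5 Discussion and Limitation

Under (C1), knowing the generator improves the minimax risk by at most a constant factor until $n$ exceeds $p^2$. Beyond that point, under (C2) and for $\log n\le p^2$, the gain is determined by the one-dimensional function $\phi$.

Our rules use exhaustive search and require $s$. We do not prove that SSLDA itself attains $L/n$, nor that the faster rates can be attained without knowing $g$. For $n>p^2$, the exact rate without (C2) remains open. We also do not treat growing $\Delta_p$ or sharp constants.

# Supplementary Material

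Assume (C1) and $p\ge p_0$ throughout. Let $\omega_p$ be the volume of the unit ball. Write $x=rU$, $v=\omega_pr^p$ and $G(v)=g(r^2)$. Lebesgue measure is then $dv$ times the law of $U$, and $G$ is a non-increasing probability density. Put $G_\tau(v)=G(e^{-\tau}v)$, so that $\phi(\tau)=\|\sqrt{G_\tau}-\sqrt G\|_{L^2(dv)}$.

We use the VC inequality in the following form (Devroye and Lugosi, 2001). For $N$ observations and a class of VC dimension $D$, the largest deviation of the empirical probabilities exceeds $C\sqrt{D/N}+x$ with probability at most $e^{-2Nx^2}$.

## A Lemmas

**Lemma A.1.** *The function $\phi$ is continuous, strictly increasing on $[0,\infty)$ and non-increasing on $(-\infty,0]$. For $\tau\ge0$, we have $\phi^2(-\tau)=e^{-\tau}\phi^2(\tau)$ and $\tau^2/4\le\phi^2(\tau)\le e^\tau-1$. Moreover,*
$$\phi^2(\tau)\le C(1+\tau^2/t^2)e^{|\tau|}\phi^2(t)\qquad(\tau\in\mathbb R,\ 0<t\le1),\tag{A.1}$$
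$$\tau\le t\{1+\phi^2(\tau)/\phi^2(t)\}\qquad(\tau\ge0,\ t>0).\tag{A.2}$$

*Proof.* Dilations are continuous in $L^2$, and $G_\tau$ is non-decreasing in $\tau$ with integral $e^\tau$. For $\tau\ge0$, the triangle inequality gives $\phi(\tau)\ge e^{\tau/2}-1$, and $(\sqrt{G_\tau}-\sqrt G)^2\le G_\tau-G$ gives the upper bound.

A change of variables shows $\|\sqrt{G_{a+b}}-\sqrt{G_a}\|^2=e^a\phi^2(b)$, which includes the identity for $\phi^2(-\tau)$. For $a,b\ge0$ these increments are nonnegative, so $\phi^2(a+b)\ge\phi^2(a)+\phi^2(b)$. This proves strict monotonicity and (A.2). The triangle inequality also gives $\phi(jt)\le je^{jt/2}\phi(t)$, and $j=\lceil|\tau|/t\rceil$ proves (A.1). ∎

**Lemma A.2.** *Let $\Psi$ be the distribution function of $\xi_1$.*

*(a) The density $f$ is a mixture of uniform densities on centered balls. Their random radius $\rho$ lies in $[\sqrt p/K,2K\sqrt p]$ with probability at least $1/(2K)$.*

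*(b) We have $\Psi'\ge c$ on $[-K,K]$, and $|x|\Psi'(x)+x^2|\Psi''(x)|\le C$ for $x\ne0$.*

*(c) Let $\tilde f$ be an elliptical density with center $\tilde\mu$, scatter $\tilde\Lambda$ and any generator. There is $\lambda>0$, depending only on the two generators and equal to 1 if they agree, with the following property. If the distribution functions of $u^\top X$ under $\tilde f$ and $f_{\mu,\Omega}$ differ by at most $\eta\le c$, then*
$$|u^\top(\tilde\mu-\mu)|\le C\eta\,(u^\top\Lambda u)^{1/2},\qquad |u^\top(\lambda\tilde\Lambda-\Lambda)u|\le C\eta\,u^\top\Lambda u .$$

*Proof.* Part (a) is the layer-cake formula, combined with (C1) and $\mathbb P(\|\xi\|<\rho/2)=2^{-p}$. It gives
$$\Psi'(x)=\frac{\omega_{p-1}}{\omega_p}\,\mathbb E\Big[\rho^{-1}(1-x^2/\rho^2)_+^{(p-1)/2}\Big],\qquad \frac{\omega_{p-1}}{\omega_p}\asymp\sqrt p .$$
The lower bound in (b) follows from (a). With $z=\sqrt p\,x/\rho$, the other expression in (b) is at most $C\,\mathbb E(|z|+|z|^3)e^{-z^2/4}\le C$.

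For (c), let $\tilde\Psi$ be the standardized marginal of $\tilde f$, and choose $\lambda$ with $\tilde\Psi(\sqrt\lambda)=\Psi(1)$. Compare the two distribution functions at $u^\top\tilde\mu$ and at $u^\top\tilde\mu+(\lambda u^\top\tilde\Lambda u)^{1/2}$, and invert $\Psi$ using (b). ∎

**Lemma A.3.** *Let the parameter lie in $\Theta_s$. Suppose $\lambda>0$ satisfies $\lambda u^\top\hat\Lambda u\ge u^\top\Lambda u/2$ for all $2s$-sparse $u$. Then rule (1) has $R_n-R\le C\epsilon^2$, where*
$$\epsilon=\|\hat\mu_1-\mu_1\|_*+\|\hat\mu_2-\mu_2\|_*+\|(\lambda\hat\Lambda-\Lambda)\gamma^*\|_* .$$

*Proof.* Rescaling $\hat\Lambda$ does not change the rule, so take $\lambda=1$. We may assume that $\epsilon$ is small. For $u=\hat\gamma-\gamma^*$, optimality in (1) gives
$$\tfrac12u^\top\hat\Lambda u\le u^\top(\hat\mu_1-\hat\mu_2-\hat\Lambda\gamma^*)\le\epsilon\|u\|.$$
Hence $\|u\|\le C\epsilon$. Put
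$$a=\frac{\hat\gamma^\top\delta}{2\|\Lambda^{1/2}\hat\gamma\|},\qquad b=\frac{\hat\gamma^\top(\hat\mu_1+\hat\mu_2-\mu_1-\mu_2)}{2\|\Lambda^{1/2}\hat\gamma\|}.$$
Then $R_n=\frac12\Psi(-a+b)+\frac12\Psi(-a-b)$, $R=\Psi(-\sqrt{\Delta_p}/2)$ and $|b|\le C\epsilon$. The ratio $2a/\sqrt{\Delta_p}$ is the cosine of the angle between $\Lambda^{1/2}\hat\gamma$ and $\Lambda^{1/2}\gamma^*$, so it equals $1-O(\epsilon^2)$. Taylor's formula and Lemma A.2(b) finish the proof. ∎

Let $d_Q$ denote the largest difference between two laws on quadrics.

**Lemma A.4.** *Assume also (C2).*

*(a) If $\|m\|\le1$, then $h(f_{m,I},f)\asymp\phi(\|m\|)$.*

*(b) Let $|V|=1$, $\|V-I\|\le1/2$ and $a=\|V-I\|_F$. Then $h(f_{0,V},f)\ge c\phi(a\wedge1)$. If $a\le c$, then $h(f_{0,V},f)\le C\phi(a)$.*

*(c) If $|\tau|\le1$, then $h(f_{0,e^{2\tau/p}I},f)\le C\phi(|\tau|)$.*

*(d) Let $\|m\|\le1/10$, $\|\Omega-I\|\le1/10$ and $V=\Omega/|\Omega|^{1/p}$. Then*
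$$\phi(\|m\|)+\phi(\|V-I\|_F\wedge1)\le C\min\{h(f_{m,\Omega},f),\ d_Q(f_{m,\Omega},f)^{1/2}\}.$$

*Proof.* (a) Put $a=\|m\|$ and $h=h(f_{m,I},f)$. We have $f(x-m)=G_{-\tau}(v)$ with $\tau=\frac p2\log(1-2U^\top m/r+a^2/r^2)$.

For $r\ge\sqrt p/(2K)$, we have $|\tau|\le\bar\tau:=C(a+\sqrt p\,|U^\top m|)$. By monotonicity, this region contributes at most $\mathbb E\{\phi^2(\bar\tau)+\phi^2(-\bar\tau)\}$ to $h^2$. This is at most $C\phi^2(a)$ by (A.1), since $\bar\tau/a$ is sub-Gaussian. By spherical symmetry and (C2), the remaining region contributes at most
$$\int_{\|x\|<\sqrt p/K}(m^\top\nabla\sqrt f)^2dx\le Ka^2\le C\phi^2(a).$$

For the lower bound, first note that $h\ge\Psi(a)-\Psi(0)\ge ca$. The event $U^\top m\le-a/\sqrt p$ has probability at least $c$. On it, $\tau\ge a_1:=a/(4K)$ for all $r\le2K\sqrt p$. So the part of the integral $\phi^2(-a_1)$ over $r\le2K\sqrt p$ is at most $Ch^2$.

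If $\sqrt f$ is weakly differentiable on $\{\|x\|>r_0\}$, integrating along rays and using Cauchy–Schwarz gives
$$\int_{\|x\|>r_0}\Big(\sqrt{f(e^{a_1/p}x)}-\sqrt{f(x)}\Big)^2dx\le\frac{a_1^2}{p^2}\int_{\|x\|>r_0}\|x\|^2\|\nabla\sqrt f\|^2dx.\tag{A.3}$$
For $r_0=2K\sqrt p$ this is at most $Ka_1^2\le Ch^2$. Therefore $\phi^2(a)\le C\phi^2(-a_1)\le Ch^2$.

(b) In polar coordinates, $h^2(f_{0,V},f)=\mathbb E\phi^2(-\tau)$ with $\tau=\frac p2\log U^\top VU$. Put $H=V-I$ and $Y=pU^\top HU$, so that $|\tau|\asymp|Y|$. We have
$$\mathbb EY^2=\frac p{p+2}\{2a^2+(\operatorname{tr}H)^2\}.$$
With $U=Z/\|Z\|$, we also have $Y=\mathbb E(Z^\top HZ\mid U)$, so $\mathbb EY^4\le C(\mathbb EY^2)^2$ by Jensen's inequality. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge a/2)\ge c$, and Lemma A.1 gives the lower bound.

The constraint $|V|=1$ implies $|\operatorname{tr}H|\le a^2$. For $a\le1$, Jensen's inequality then gives $\mathbb Ee^{c|Y|/a}\le C$. The upper bound for small $a$ follows from (A.1).

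(c) The density equals $e^\tau G_{-\tau}(v)$. The distance is thus at most $e^{\tau/2}\phi(-\tau)+|e^{\tau/2}-1|\le C\phi(|\tau|)$.

(d) Let $\zeta=\sup_Oh(f_{m,\Omega},f_{Om,O\Omega O^\top})$ over orthogonal $O$. Since $f$ is rotation invariant, $\zeta\le2h(f_{m,\Omega},f)$. The two densities compared in $\zeta$ have the same determinant and $g$ is monotone, so a quadric attains their total variation distance. Hence also $\zeta^2\le4d_Q(f_{m,\Omega},f)$.

Taking $O=-I$ and using (a) gives $\phi(\|m\|)\le C\zeta$. By (a) and the triangle inequality, $h(f_{0,\Omega},f_{0,O\Omega O^\top})\le C\zeta$ for every $O$. By (b), $\phi(\|O\Omega O^\top-\Omega\|_F\wedge1)\le C\zeta$.

The Haar average of $O\Omega O^\top$ is a multiple $\bar\lambda I$ of the identity. So some $O$ satisfies
$$\|O\Omega O^\top-\Omega\|_F\ge\|\Omega-\bar\lambda I\|_F\ge c\|\log\Omega-(\log\bar\lambda)I\|_F\ge c\|\log V\|_F\ge c\|V-I\|_F .$$
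The third inequality holds because $\log V$ is the traceless part of $\log\Omega$. ∎

We use the robust tests of Le Cam and Birgé (see Birgé, 2006). For any densities $f_1,f_2$, there is a test between them with the following property. If $N$ independent observations have a density $f_0$ with $h(f_0,f_i)\le h(f_1,f_2)/4$, the test rejects $f_i$ with probability at most $e^{-cNh^2(f_1,f_2)}$. The next lemma is Birgé's construction.

**Lemma A.5.** *Let $N\epsilon^2\ge1$. Let $\mathcal F$ be a finite family in which every $h$-ball of radius $j\epsilon$ about a member contains at most $(2j)^{CN\epsilon^2}$ members, for $j=1,2,\dots$. The tournament winner $\hat f$ is a minimizer over $\mathcal F$ of*
$$D(f_1)=\max\{h(f_1,f_2):\ f_2\in\mathcal F\text{ is preferred to }f_1\},\qquad\max\emptyset=0 .$$
*For any sampling density $f_0$, it satisfies $\mathbb Eh^4(\hat f,f_0)\le C\{h^4(f_0,\mathcal F)+\epsilon^4\}$.*

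*Proof.* Let $f_1\in\mathcal F$ be nearest to $f_0$. Whichever of $\hat f,f_1$ is preferred, $h(\hat f,f_1)\le D(f_1)$. For $x\ge C\epsilon$,
$$\mathbb P\{D(f_1)>4h(f_0,f_1)+x\}\le\sum_{j\ge\lfloor x/\epsilon\rfloor}(2j+2)^{CN\epsilon^2}e^{-cN\epsilon^2j^2}\le e^{-cNx^2}.$$
Integrating this tail proves the claim. ∎

**Lemma A.6.** *Let $q$ be a density on $\mathbb R$ with finite $B=\|q'''\|_{L^2}$ and $M=\int e^{|y|}q$. With the convention $0/0=0$,*
$$\int e^{|y|/8}\frac{(q')^2}q\,dy\ \cdot\int e^{|y|/8}q\,dy\le C(1+B)M^{1/2}.$$

*Proof.* Fix $y$ with $q(y)>0$. Put $a=\int_{y-2}^{y+2}q\le\min(1,e^2Me^{-|y|})$ and $S=\sup_{[y-1,y+1]}|q''|$. Comparing $q''$ with its mollification at scale $b\le1$ gives $S\le Cb^{-3}a+b^{1/2}B$. The choice $b=a^{2/7}$ yields $S\le C(1+B)a^{1/7}$.

Taylor's formula gives $q(y)\le a+S$. Since $q\ge0$, it also gives $|q'(y)|\le q(y)/b+bS/2$ for all $b\le1$. Taking $b^2=q(y)/\{q(y)+S\}$, we obtain
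$$q'(y)^2/q(y)\le\tfrac94\{q(y)+S\}\le C(1+B)M^{1/7}e^{-|y|/7}.$$
Integrate, and use $\int e^{|y|/8}q\le M^{1/8}$ and $M\ge1$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 3.1

We bound an average risk, so it suffices to consider a deterministic classifier $\hat\psi$. Let $\kappa>0$ be a small constant, fixed at the end. Until then, no other constant depends on $\kappa$. Define $t$ by
$$\phi^2(t)=\kappa\min(1,p^2/n).$$
By Lemma A.1, $\kappa t_n/2\le t\le2\sqrt\kappa$. We may assume $t\le1/20$.

**Step 1: the prior.** Let $k=\lfloor p/6\rfloor$ and $m=p-3k$. Write $x=(u,w)$ with $u\in\mathbb R^m$ and $w=(w_1,w_2)\in\mathbb R^k\times\mathbb R^{2k}$.

Let $0<\epsilon\le t$ be chosen later. The sparse Varshamov–Gilbert bound gives a set $\mathcal B\subset\mathbb R^m$ with $\log|\mathcal B|\ge\max(cL,\log16)$. Its members are $(s-1)$-sparse, have first coordinate zero and norm $\epsilon$, and are $\epsilon/2$-separated. Draw $b$ uniformly from $\mathcal B$.

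Independently, draw $W\in\mathbb R^{k\times2k}$ from $\pi$, the standard Gaussian law conditioned on $\|W\|_F\le p/2$. By Markov's inequality, $\pi$ is at most twice the Gaussian law. Set
$$A_b=(I+be_1^\top)(I+e_1b^\top),\qquad H=\frac tp\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},$$
$$\Omega=\operatorname{diag}(A_b,I+H),\qquad\mu_1=-\mu_2=e_1/2 .$$
Then $|A_b|=1$, $\|A_b-I\|_F\le2\epsilon$, $\|H\|\le t/2$, $\gamma^*=e_1+b$ and $\Delta_p=1$. The parameter lies in $\Theta_s$.

After centering, the $N=2n$ observations are $X_i=\operatorname{diag}(A_b^{-1/2},I)\zeta_i$. Given $W$, the $\zeta_i$ are independent with density
$$f_W(x)=d_W\,g_y(v),\qquad g_y(v)=g\big(r^2(1+2ty/p)\big),\qquad y=U_1^\top WU_2 .$$
Here $U_j=w_j/r$, $|y|\le p/4$ and $d_W=|I+H|^{1/2}\in[1-t^2,1]$. We have $g_y=G_\tau$ for some $|\tau|\le2t|y|$, so (A.1) gives
$$\int(\sqrt{g_y}-\sqrt G)^2dv\le Ce^{|y|/8}\phi^2(t).\tag{B.1}$$
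Let $Z_1,Z_2$ be the corresponding blocks of $Z$. By Jensen's inequality, for every $W$ in the support of $\pi$,
$$\mathbb E_Ue^{|y|}\le2\,\mathbb Ee^{Z_1^\top WZ_2/p}=2\,|I-WW^\top/p^2|^{-1/2}\le3.\tag{B.2}$$

**Step 2: information about $W$.** Let $F_*=\sum_{j\ge0}2^{-j-1}G_{2jt}$. Its integral is $1+O(t)$; let $f_*$ be its normalization. Convexity and (A.1) give $\int(\sqrt{F_*}-\sqrt G)^2dv\le C\phi^2(t)$. Since $t\le2\phi(t)$, this and (B.1) show that, for each $U$,
$$\int(\sqrt{f_W}-\sqrt{f_*})^2dv\le Ce^{|y|/8}\phi^2(t).$$
The term $j=\lceil|y|\rceil$ in $F_*$ shows $f_W\le C2^{|y|}f_*$. By (B.2),
$$\chi^2(f_W\|f_*)=\int(\sqrt{f_W}-\sqrt{f_*})^2\big(1+\sqrt{f_W/f_*}\big)^2dx\le C\phi^2(t).$$

Take any fixed subset of the $\zeta_i$. Let $\ell_W$ be their likelihood ratio against $f_*$, let $\mathbb E_*$ be expectation under $f_*$, and let $\nu$ be the posterior law of $W$. Then
$$\mathbb E_*\ell_W^2\le e^{C\kappa p^2},\qquad\text{and hence}\qquad \mathbb E\,\mathrm{KL}(\nu\|\pi)\le C\kappa p^2.\tag{B.3}$$

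Let $\theta_1\in\mathbb R^k$ and $\theta_2\in\mathbb R^{2k}$ be independent uniform unit vectors. Let $\nu_\theta$ be the law of $\theta_1^\top W\theta_2$ under $\nu$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Apply this to the $2k^2$ entries of $O_1^\top WO_2$, with independent Haar $O_1,O_2$ and the Gaussian reference law. With Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}\big(\nu_\theta,\mathrm N(0,1)\big)\le\Big(\frac{C\kappa p^2+\log2}{2k^2}\Big)^{1/2}\le C(\sqrt\kappa+1/p).\tag{B.4}$$

**Step 3: projections of the posterior are smooth.** Let $W,\tilde W$ be independent draws from $\nu$. Put $D=W-\tilde W$ and $\sigma^2=|DD^\top/k|^{1/k}$. With $\bar\ell=\int\ell_Wd\pi$, Cauchy–Schwarz and (B.3) give
$$\mathbb E\sigma^{-k^2/4}=\mathbb E_*\iint\sigma^{-k^2/4}\,\frac{\ell_W\ell_{\tilde W}}{\bar\ell}\,d\pi\,d\pi\le e^{Cp^2}\sup_W\Big(\int\sigma^{-k^2/2}\pi(d\tilde W)\Big)^{1/2}.$$

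The determinant $|DD^\top|$ is the product of the squared distances of each row from the span of the preceding rows. For fixed $W$ and Gaussian $\tilde W$, each factor is conditionally noncentral chi-square with at least $k$ degrees of freedom. The last integral is therefore at most
$$2\{\mathbb E(\chi_k^2/k)^{-k/4}\}^k=2\{(k/2)^{k/4}\Gamma(k/4)/\Gamma(k/2)\}^k\le e^{Cp^2}.$$
Jensen's inequality now gives $\mathbb E\sigma^{-7}\le C$.

Let $\tilde\nu$ be the probability measure proportional to $d_W\nu$, so that $\tilde\nu\le2\nu$. Define
$$B^2(x)=\frac1{2\pi}\int\lambda^6\Big|\int e^{i\lambda w_1^\top Ww_2}\,\tilde\nu(dW)\Big|^2d\lambda .$$
This is homogeneous of degree $-14$ in $x$, so $\mathbb EB^2(U)\le\mathbb EB^2(Z/\sqrt p)$ by Jensen's inequality. Minkowski's determinant inequality gives
$$\mathbb E_Ze^{i\lambda Z_1^\top DZ_2/p}=|I+\lambda^2DD^\top/p^2|^{-1/2}\le(1+\lambda^2k\sigma^2/p^2)^{-k/2}.$$
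For $k\ge8$, the integral of the right side against $\lambda^6d\lambda$ is at most $C\sigma^{-7}$. Hence
$$\mathbb EB^2(U)\le C.\tag{B.5}$$
By Plancherel's theorem, $y$ almost surely has a compactly supported $C^2$ density $q=q_U$ under $\tilde\nu$, with $\|q'''\|_{L^2}=B(U)$.

**Step 4: Fisher information of the predictive density.** Let $\nu$ be the posterior given $\zeta_2,\dots,\zeta_N$. The conditional density of $\zeta_1$ is $F(\|u\|^2,w)$, where
$$F(a,w)=\int d_W\,g(a+\|w\|^2+w^\top Hw)\,\nu(dW).$$
Define $J=p^{-2}\int\|u\|^4(\partial_aF)^2/F\,dx$, with the integrand evaluated at $a=\|u\|^2$.

Changing $a$ at fixed $w$ amounts to translating $q$. Thus $F$ is continuously differentiable in $a$ for almost every $w$. With $\bar d=\int d_Wd\nu\le1$ and $\bar g=\int g_yq(y)dy$,
$$F=\bar d\,\bar g,\qquad\partial_aF=-\frac{\bar d\,p}{2tr^2}\int(g_y-\bar g)\,q'(y)\,dy .$$
Factor $g_y-\bar g$ as a difference of squares. Cauchy–Schwarz and convexity of $a\mapsto(\sqrt{g_y}-\sqrt a)^2$ give
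$$\Big(\int(g_y-\bar g)q'\,dy\Big)^2\le4\bar g\iint(\sqrt{g_y}-\sqrt{g_z})^2\,\frac{q'(y)^2}{q(y)}\,q(z)\,dy\,dz .$$
By (B.1), $\int(\sqrt{g_y}-\sqrt{g_z})^2dv\le C\phi^2(t)e^{|y|/8}e^{|z|/8}$. Now use $\|u\|\le r$, Lemma A.6, (B.2) and (B.5):
$$\mathbb EJ\le C\,\frac{\phi^2(t)}{t^2}\,\mathbb E\Big[\{1+B(U)\}\Big(\int e^{|y|}q_U\Big)^{1/2}\Big]\le C\,\frac{\phi^2(t)}{t^2}.\tag{B.6}$$

**Step 5: information about $b$.** All the $A_b$ are orthogonally conjugate to one matrix $A$. Let $A_1,\dots,A_N$ be independent Haar conjugates of $A$, and put $\tilde X_i=\operatorname{diag}(A_i^{-1/2},I)\zeta_i$.

The joint law $Q$ of the $\tilde X_i$ is invariant under separate rotations of the blocks $u_i$. Their law given $A_1,\dots,A_N$ is the image under such rotations of $P_b$, the law of the data given $b$. Therefore $\mathrm{KL}(P_b\|Q)=I(A_{1:N};\tilde X_{1:N})$ for every $b$. The chain rule and independence of the $A_i$ give
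$$I(b;X_{1:N})\le I(A_{1:N};\tilde X_{1:N})\le\sum_iI\big(A_i;\tilde X_{1:N},(A_j)_{j\ne i}\big)=N\,I(A_1;\tilde X_1\mid\zeta_2,\dots,\zeta_N).$$

Given $\zeta_2,\dots,\zeta_N$, the last information equals $\int\operatorname{Ent}_\theta F(\|u\|^2\theta^\top A\theta,w)\,dx$, with $\theta$ uniform on $S^{m-1}$. The log-Sobolev inequality on this sphere (Mueller and Weissler, 1982) states that, for nonnegative $\Phi\in C^1$,
$$\operatorname{Ent}\Phi:=\mathbb E\,\Phi\log\frac{\Phi}{\mathbb E\Phi}\le\frac1{2(m-1)}\,\mathbb E\frac{\|\nabla\Phi\|^2}\Phi .$$
The spherical gradient of $\theta^\top A\theta$ has norm at most $2\|(A-I)\theta\|$. After rescaling $u$, the information is at most
$$\frac{2p^2J}{m-1}\,\mathbb E_\theta\Big[\|(A-I)\theta\|^2(\theta^\top A\theta)^{-m/2-2}\Big].$$
Since $|A|=1$, the function $(\theta^\top A\theta)^{-m/2}$ is the density of $A^{-1/2}\theta/\|A^{-1/2}\theta\|$. The expectation is thus at most $C\|A-I\|_F^2/m\le C\epsilon^2/m$. With (B.6),
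$$I(b;X_{1:N})\le Cn\epsilon^2\phi^2(t)/t^2\le C\epsilon^2\min(n,p^2)/t^2 .$$
Choose
$$\epsilon^2=c_1t^2\min\{1,\ L/\min(n,p^2)\}$$
with $c_1\le1$ so small that $I(b;X_{1:N})\le\frac14\log|\mathcal B|$. By Fano's inequality, every estimator of $b$ errs with probability at least $1/2$.

**Step 6: classification risk.** Where $g$ is flat the Bayes rule is not unique, so a good classifier need not reveal $b$. We deal with this by averaging over $W$ first.

Write $x=(x_1,\bar x)$, $z=z_b=(e_1+b)^\top x$ and $\psi_b=\mathbf 1\{z_b\ge0\}$. For the class densities $f_1,f_2$, the excess risk is $\frac12\int\mathbf 1\{\hat\psi\ne\psi_b\}|f_1-f_2|$. By Lemma A.2(a) it equals $\frac12d_W\,\mathbb E_\rho\,\mathcal E_\rho$, where
$$\mathcal E_\rho=\frac1{\omega_p\rho^p}\int\mathbf 1\{\hat\psi\ne\psi_b\}\,\mathbf 1\big\{|\rho^2-\tfrac14-\|\bar x\|^2-z^2-w^\top Hw|\le|z|\big\}\,dx .$$
Fix $\rho\in[\sqrt p/K,2K\sqrt p]$. Restrict this integral to $|z|\le\epsilon$ and to $\bar x$ in
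$$\mathcal S=\big\{\bar x:\ |\rho^2-\tfrac14-\|\bar x\|^2|\le t,\ \ \|w_1\|\|w_2\|\ge\|\bar x\|^2/10\big\}.$$
The second constraint removes a fraction $o(1)$ of the directions as $p\to\infty$. The volume of $\mathcal S$ is therefore of order $t\omega_p\rho^p$.

Take $\bar x$ uniform on $\mathcal S$. Its direction is independent of $\|\bar x\|^2$, whose density is at most $C/t$. The vectors $\theta_j=w_j/\|w_j\|$ are independent and uniform. Also $w^\top Hw=\beta\,\theta_1^\top W\theta_2$, where $\beta=2t\|w_1\|\|w_2\|/p\asymp t$. For a fixed direction of $\bar x$, define
$$\Xi(y)=\mathbb E_{\|\bar x\|}\int_{|z|\le\epsilon}\mathbf 1\{\hat\psi\ne\psi_b\}\,\mathbf 1\big\{|\rho^2-\tfrac14-\|\bar x\|^2-z^2-\beta y|\le|z|\big\}\,dx_1 .$$

As a function of $y$, the second indicator selects an interval of length $2|z|/\beta$ inside $[-C,C]$. Its standard normal probability is at least $c|z|/t$. For fixed $|y|\le C$ and fixed $z$, it confines $\|\bar x\|^2$ to an interval of length at most $4|z|$. Hence $0\le\Xi\le C\epsilon^2/t$.

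Given $b$ and the data, $W$ follows its posterior $\nu$ given $\zeta_1,\dots,\zeta_N$. Replace $\nu_\theta$ by $\mathrm N(0,1)$ in $\int\Xi\,d\nu_\theta$ and apply (B.4). This gives
$$\mathbb E\,\mathcal E_\rho\ge c\,\mathbb E\mathcal L_b(\hat\psi)-C\epsilon^2(\sqrt\kappa+1/p),\qquad \mathcal L_b(\psi):=\mathbb E_{\bar x}\int_{|z_b|\le\epsilon}|z_b|\,\mathbf 1\{\psi\ne\psi_b\}\,dx_1 .$$

For distinct $b,\tilde b\in\mathcal B$, the gap $d=|z_b-z_{\tilde b}|$ depends only on $\bar x$. Since $\|b-\tilde b\|\asymp\epsilon$ and $\|\bar x\|\asymp\sqrt p$, we have $\epsilon/2\le d\le\epsilon$ with probability at least $c$. Between the two thresholds, any $\psi$ disagrees with $\psi_b$ or with $\psi_{\tilde b}$. The integral of $\min(|z_b|,|z_{\tilde b}|)$ over that interval is $d^2/4$. Thus
$$\mathcal L_b(\psi)+\mathcal L_{\tilde b}(\psi)\ge c\epsilon^2\quad\text{for every }\psi .$$

Apply Step 5 to the estimator that minimizes $\mathcal L_{\tilde b}(\hat\psi)$ over $\tilde b\in\mathcal B$. It follows that $\mathbb E\mathcal L_b(\hat\psi)\ge c\epsilon^2$.

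Now fix $\kappa$ small and $p_0$ large, so that $\mathbb E\,\mathcal E_\rho\ge c\epsilon^2$. Averaging over $\rho$ with Lemma A.2(a) gives $M_n(g)\ge c\epsilon^2$. Finally $t\asymp t_n$, and $t_n\asymp1$ for $n\le p^2$, so $\epsilon^2\asymp r_n(g)$. ∎

### B.2 Proof of Theorem 3.2

**Part (a).** Halfspaces with $3s$-sparse normals have VC dimension at most $CL$. Let $\eta$ be the largest difference between fitted and true probabilities on this class. The VC inequality gives $\mathbb E\eta^2\le CL/n$.

If $\eta$ is below a small constant, Lemma A.2(c) bounds by $C\eta$ both $\|\hat\mu_j-\mu_j\|_*$ and the norm of every principal submatrix of $\lambda\hat\Lambda-\Lambda$ of order at most $3s$. Lemma A.3 then gives $R_n-R\le C\eta^2$. For larger $\eta$ this inequality is trivial. Taking expectations proves (a).

**Part (b).** Put $t=t_n$ and $\epsilon^2=\phi^2(t)=p^2/n$. Take $C_1$ large, so that $t\le1$. For one sample, define the errors $e$ and $S$ by
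$$e=\Lambda^{-1/2}(\hat\mu-\mu),\qquad\lambda\,\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}=I+S,$$
where $\lambda$ makes $\operatorname{tr}S=0$. We claim that, for all $\mu$ and all positive definite $\Lambda$,
$$\mathbb E(\|S\|_F^2\wedge1)\le Ct^2,\qquad\mathbb E(\|e\|^2\wedge1)\le\frac{Ct^2}p,\qquad\mathbb P\big(\|S\|_F>\tfrac12\text{ or }\|e\|>1\big)\le\frac{Ct^2}{p^2}.\tag{B.7}$$
These norms are affine invariants, so we may condition on the frame. Since $t\ge p^2/(2n)$ and $n/p\ge p$, we have $pe^{-cn/p}\le Ct^2/p^2$. Events of this probability are therefore harmless.

*Localization.* Quadrics have VC dimension at most $(p+1)(p+2)/2$. Given a small constant $\eta$ and a large enough $C_1$, the fit in Step 1 of Pilot B is within $\eta$ of the truth in $d_Q$, except with probability $e^{-cn}$. In the new coordinates, Lemma A.2(c) gives $\|\mu\|+\|\Omega-I\|\le C\eta$. Lemma A.4(d) then gives $\|V-I\|_F\le C\sqrt\eta$ for $V=\Omega/|\Omega|^{1/p}$. So the truth satisfies (2) if $\eta$ is small. We condition on this event.

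*Shape.* For two parameters satisfying (2), put $d=\|m-\tilde m\|+\|V-\tilde V\|_F$. Transform one of them to $(0,I)$ and apply Lemma A.4. For small $\eta_1$, their Hellinger distance satisfies
$$h\ge c\phi(d),\qquad\text{and}\qquad h\le C\phi(d)+C\phi(|\tau-\tilde\tau|)\ \text{ if }|\tau-\tilde\tau|\le1.\tag{B.8}$$
Thus some candidate in Step 2 is within $C\epsilon$ of the truth.

By (A.2), $h\le j\epsilon$ forces $d\le Cj^2t$. A volume comparison bounds the number of candidates in such a ball by $(Cj^2)^{p^2}\cdot Cp/t$, and $p/t\le2e^{p^2}$. Lemma A.5 therefore applies, and the winner's Hellinger error $\hat h$ satisfies $\mathbb E\hat h^4\le C\epsilon^4$.

Let $d$ now be the distance from the winner to the truth. By (B.8) and (A.2),
$$\|S\|_F\le Cd\le Ct(1+\hat h^2/\epsilon^2).$$
Also $\|S\|_F\le C\eta_1\le1/2$. This proves the claims about $S$. The triangle inequality and (B.8) further give $h(f_{\mu,\hat\Omega},f_{\mu,\Omega})\le C\hat h$. This last distance does not depend on $\mu$.

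*Location.* Condition on Steps 1 and 2 of Pilot B, and consider one group. Given $X_0$ and $\sigma$, its transformed points are independent with density $f_{\mu_0,\Omega}$, where $\mu_0=\sigma(\mu-X_0)$. By the VC inequality and Lemma A.2(c), $\|\check\mu-\mu_0\|\le\eta_1$ except with probability $e^{-cn/p}$.

On that event, some candidate is within $C(\hat h+\epsilon)$ of $f_{\mu_0,\Omega}$. By Lemma A.4(a) and (A.2), a ball of radius $j\epsilon$ contains at most $(Cj^2)^p$ candidates. The group size times $\epsilon^2$ has order $p$, so Lemma A.5 applies. Using Lemma A.4(a) and (A.2) again, the error $\varepsilon=X_0+\sigma T-\mu$ satisfies
$$\mathbb P(\|\varepsilon\|>2\eta_1)\le e^{-cn/p},\qquad\mathbb E\big[\|\varepsilon\|^2\mathbf 1\{\|\varepsilon\|\le2\eta_1\}\big]\le Ct^2(1+\hat h^4/\epsilon^4).$$

Reflecting the group about $\mu$ and reversing $\sigma$ leaves $T$ unchanged and reverses $\varepsilon$. The $p$ truncated errors are therefore conditionally independent with mean zero. Averaging them divides the second moment by $p$. Taking the expectation over $\hat h$ completes the proof of (B.7).

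*Sparse norms.* Because of the frame, Pilot B is affine equivariant. The law of $(e,S)$ is therefore invariant under $(e,S)\mapsto(Oe,OSO^\top)$ for orthogonal $O$.

Let $s_1=\min(2s,p)$. If the coordinates of a centered Gaussian vector $Y$ have variances at most $K$, Jensen's inequality gives
$$\exp\{\mathbb E\|Y\|_*^2/(4Ks_1)\}\le s_1^{-1}\sum_j\mathbb Ee^{Y_j^2/(4K)}\le2p/s_1 .$$
Hence $\mathbb E\|\Lambda^{1/2}\theta\|_*^2\le CL/p$ when $\theta$ is a uniform unit vector in $\mathbb R^p$ or in a hyperplane. Since $e$ has a uniform direction,
$$\mathbb E\big[\|\hat\mu-\mu\|_*^2\,\mathbf 1\{\|e\|\le1\}\big]\le CLt^2/p^2 .$$

Next, $(\lambda\hat\Lambda-\Lambda)\gamma^*=\sqrt{\Delta_p}\,\Lambda^{1/2}Su$ for the fixed unit vector $u=\Lambda^{1/2}\gamma^*/\sqrt{\Delta_p}$. Condition on $\|S\|_F$. The component $u^\top Su$ has second moment $2\|S\|_F^2/\{p(p+2)\}$. The component of $Su$ orthogonal to $u$ has second moment at most $\|S\|_F^2/p$, and its direction is uniform and independent of its length. Thus
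$$\mathbb E\big[\|(\lambda\hat\Lambda-\Lambda)\gamma^*\|_*^2\,\mathbf 1\{\|S\|_F\le\tfrac12\}\big]\le CLt^2/p^2 .$$
When $\|S\|_F\le1/2$, we have $\lambda\hat\Lambda\succeq\Lambda/2$. Lemma A.3 and the last bound in (B.7) prove (b).

For $p^2<n<C_1p^2$, we have $t_n\asymp1$, so part (a) already gives the order $r_n(g)$. Together with Theorem 3.1 and the trivial bound $M_n(g)\le1$, this proves the final assertion. ∎
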